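Claude

*Autonomous unpublished manuscript*

Article

# Hidden Convexity of the CDT Subproblem up to a Constant Factor in the Trust-Region Radius

**Abstract**

The Celis–Dennis–Tapia (CDT) subproblem minimizes a nonconvex quadratic function subject to a convex quadratic constraint and an ellipsoidal trust region. Exact semidefinite formulations are known when both constraints are balls and when the data are complex Hermitian. We prove that every strictly feasible CDT subproblem has such a formulation up to a constant factor in the radius alone. The key is a local S-lemma: a quadratic function that is nonnegative on the feasible set with radius 1000 has a sum-of-squares certificate of degree four on the feasible set with radius 1. Consequently, an explicit semidefinite relaxation of polynomial size lies between the lifted convex hulls for these two radii. Nothing is lost in the objective or in the convex constraint, and the factor depends on neither the dimension nor the conditioning. Examples show that the Shor, SOC-RLT, Kronecker and Lorentz-separable relaxations admit no such constant. They also show that the lemma fails in every degree if the constraint is nonconvex, or if two convex constraints are kept exact, even Hermitian ones.

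**Keywords:** CDT subproblem; hidden convexity; S-lemma; sum of squares; semidefinite relaxation

**MSC:** 90C20; 90C22; 90C26

## 1. Introduction

Few nonconvex quadratic programs are known to have an equivalent convex formulation. This paper asks how much of this property survives for the Celis–Dennis–Tapia subproblem [1],

$$
\mathrm{CDT}(r)\qquad
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & h(x)\le 0,\\
& p(x):=(x-c)^TP(x-c)\le r^2,\qquad x\in\mathbb R^n,
\end{aligned}
$$

where $f$ and $h$ are polynomials of degree at most two. We call the second constraint the trust region and $r$ its radius. The feasible set is denoted by $F_r$, the optimal value by $\mathrm{val}(r)$, and the lifted convex hull by

$$
\mathcal H_r=\operatorname{conv}\{(x,xx^T): x\in F_r\}.
$$

A semidefinite description of $\mathcal H_r$ is a convex formulation of $\mathrm{CDT}(r)$ for all objectives at once.

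We identify a symmetric matrix $G$ with the forms $G(v)=v^TGv$ and $G(u,v)=u^TGv$. For polynomials, $\varphi\preceq\psi$ means that $\psi-\varphi$ is a sum of squares (SOS). On quadratic forms this is the usual semidefinite order. The nominal radius is scaled to $1$, and we make the following assumptions.

**Assumption 1.** The function $h$ is convex, $P\succeq0$, and $\nabla^2h+P$ is positive definite. In particular, every $F_r$ is compact.

**Assumption 2.** There is a point $\hat x$ with $h(\hat x)<0$ and $p(\hat x)<1$.

With one quadratic constraint, the S-lemma [2] shows that the Shor relaxation is exact. This is the standard example of hidden convexity [3]. Exact semidefinite formulations are also known for a ball with one linear cut [4] and for two balls [5,6]. For complex Hermitian data, the Shor relaxation remains exact with two constraints [7].

Xu, Ma and Yang [8] recently used hidden convexity to design a fast algorithm for two complex balls. For a general ellipsoid, they suggest bounding the optimal value by means of an inscribed and a circumscribed ball [8, Remark 2]. This leaves the objective and the other constraint untouched, and changes only the size of one region. Such an error is natural in a trust-region method, where $h$ comes from the model while the radius is a parameter of the algorithm. However, the ratio of the two radii equals the aspect ratio of the ellipsoid, which is unbounded. Our question is whether another convex problem replaces this ratio by an absolute constant.

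A single real CDT instance can be solved to a prescribed accuracy in polynomial time [9,10], but these algorithms give no semidefinite description of $\mathcal H_1$. A description is needed when the objective depends on further decision variables, as in robust optimization. The Shor relaxation has therefore been strengthened by SOC-RLT constraints [11], Kronecker constraints [12], lifted variables [6] and the Lorentz separable cone [13]. For balls, the relaxation of [6] is a part of the degree-four moment relaxation [14].

Worst-case guarantees for the Shor relaxation give up a fraction of the objective or enlarge the ellipsoids together [15,16]. For homogeneous problems, the approximate S-lemmas of [17,18] keep one constraint exact. With linear terms present, that role is taken by the homogenizing variable. The moment hierarchy [19] converges finitely for generic data [20], at a level that depends on the data. Its exactness for sufficiently small trust regions is studied in [21].

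We show that the degree-four moment relaxation $\mathcal S$, which includes the product of the two constraints, satisfies

$$
\mathcal H_1\subseteq\mathcal S\subseteq\mathcal H_{1000}
$$

under Assumptions 1 and 2. To our knowledge, no semidefinite relaxation was known to have this property with a constant independent of the data. We have not tried to optimize the constant.

Section 2 proves a local S-lemma. Section 3 derives the relaxation and its consequences. Section 4 compares it with earlier relaxations and shows the limits of the lemma. Section 5 concludes.

## 2. Local S-Lemma for CDT

Let $\mathcal C(h,p)$ be the convex cone of polynomials

$$
\sigma_0-\sigma_1h+\sigma_2(1-p)-\beta h(1-p),
\tag{1}
$$

where $\sigma_0$ is SOS of degree at most four, $\sigma_1,\sigma_2$ are SOS of degree at most two, and $\beta\ge0$. Every such polynomial is nonnegative on $F_1$. Our main result is a converse.

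**Theorem 1 (Local S-lemma).** *Under Assumptions 1 and 2, every polynomial of degree at most two that is nonnegative on $F_{1000}$ belongs to $\mathcal C(h,p)$.*

The difficulty is that a quadratic function on an ellipsoid can have a local minimizer that is not global [22]. No constant Lagrange multiplier certifies such a point. We use an affine multiplier instead. It produces a cubic error term, which we first learn to absorb without losing a factor that depends on $n$.

### 2.1. A Sum-of-Squares Bound for Cubic Forms

Two elementary rules are used repeatedly.

- **(R1)** If $0\preceq A\preceq A'$ and $0\preceq B\preceq B'$, then $AB\preceq A'B'$. Indeed, $A'B'-AB=(A'-A)B'+A(B'-B)$.
- **(R2)** If $G\succeq0$, then $G(u,v)^2\preceq G(u)G(v)$, by Lagrange's identity.

The first lemma is a form of Ando's theorem on the numerical radius [23]. We include a proof, which uses the optimal basis of Fuchs and Caves [24].

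**Lemma 1.** *Let $D$ be positive definite, and let $H$ be a quadratic form with $0\le H(v)\le\|v\|\|Dv\|$ for all $v$. Then $H(v)^2\preceq\|v\|^2\|Dv\|^2$.*

**Proof.** Let $Z$ be positive definite, and put $K=(ZD^2Z)^{1/2}$ and $N=Z^{-1/2}KZ^{-1/2}$. Take an orthonormal eigenbasis $o_k$ of $N$, with eigenvalues $n_k>0$, and set $u_k=Z^{1/2}o_k$. Then $Z=\sum_ku_ku_k^T$. Since $NZN=Z^{1/2}D^2Z^{1/2}$, we have $\|Du_k\|=n_k\|u_k\|$. Hence

$$
\operatorname{tr}(HZ)\le\sum_kn_k\|u_k\|^2=\operatorname{tr}(NZ)=\operatorname{tr}K=\max_{\|X\|\le1}\operatorname{tr}(XDZ),
$$

where $\|X\|$ is the spectral norm. By continuity, the resulting inequality holds for all $Z\succeq0$.

Apply the minimax theorem on $\{\|X\|\le1\}\times\{Z\succeq0,\ \operatorname{tr}Z=1\}$. It gives one matrix $X$ with $\|X\|\le1$ and $H(v)\le v^TXDv$ for all $v$. By (R1) and (R2),

$$
H(v)^2\preceq(v^TXDv)^2\preceq\|v\|^2\|XDv\|^2\preceq\|v\|^2\|Dv\|^2.\qquad\square
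$$

**Lemma 2.** *Let $Q$ and $P$ be positive definite forms, let $G\succeq0$, and let $\lambda$ be a linear form. If*

$$
|\lambda(v)|\,G(v)\le Q(v)\sqrt{P(v)}\qquad\text{for all }v,
\tag{2}
$$

*then $\lambda G\preceq60\,Q(1+P)$.*

**Proof.** We may assume $\lambda\ne0$. Choose coordinates with $Q=\|v\|^2$ and $P=\|Dv\|^2$, where $D=\operatorname{diag}(d_i)$ and $d_i>0$. Let $\lambda_i$ be the coefficients of $\lambda$. For $t>0$, define

$$
\|v\|_t^2=\|v\|^2+t^{-2}\|Dv\|^2,\qquad
M(t)=\Big(\sum_i\frac{\lambda_i^2}{t^2+d_i^2}\Big)^{1/2},\qquad L(t)=tM(t).
$$

Thus $L(t)$ is the dual norm of $\lambda$ with respect to $\|\cdot\|_t$. The function $L$ increases and $M$ decreases. Both extend to finite continuous functions on $[0,\infty]$, with $L(0)=M(\infty)=0$.

*Step 1: A bound at each scale.* By (2), $|\lambda(v)|G(v)\le\frac t2\|v\|_t^3$. In the inner product of $\|\cdot\|_t$, write $\lambda=L(t)\langle u,\cdot\rangle_t$ with a unit vector $u$. Let $z$ be a unit eigenvector of $G$ for its largest eigenvalue $\gamma$, with sign chosen so that $\theta=\langle u,z\rangle_t\ge0$. Since $G\succeq\gamma\langle z,\cdot\rangle_t^2$, evaluation at $u+z$ gives

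$$
L(t)\gamma(1+\theta)^3\le\tfrac t2(2+2\theta)^{3/2}.
$$

Therefore $\gamma\le2t/L(t)$, that is,

$$
G(v)\le\frac{2}{M(t)}\big(\|v\|^2+t^{-2}\|Dv\|^2\big)\qquad(0<t<\infty).
\tag{3}
$$

*Step 2: Grouping the scales.* We use a discretization from real interpolation theory [25]. Put $t_0=0$. Given a finite $t_{j-1}$, let $t_j$ be the least finite $t$ with

$$
L(t)\ge2L(t_{j-1})\qquad\text{and}\qquad M(t)\le\tfrac12M(t_{j-1}).
$$

If there is none, put $t_j=\infty$ and $J=j$. The process stops because $L$ is bounded, and $J\ge2$.

Write $L_j=L(t_j)$ and $M_j=M(t_j)$. Set $k(j)=j-1$ if $M_j=M_{j-1}/2$, and $k(j)=j$ otherwise. In the second case $L_j\le2L_{j-1}$, by minimality of $t_j$ or by the stopping rule. Note that $k(1)=0$ and $k(J)=J$.

Let $v_j$ be the projection of $v$ onto the coordinates with $t_{j-1}<d_i\le t_j$. We write $v_{\le j}$, $v_{<j}$ and $v_{>j}$ for the corresponding sums of projections. Define the linear forms

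$$
\xi_j=\frac{\lambda(v_{\le k(j)})}{L_{j-1}}\quad(2\le j\le J),\qquad
\eta_j=\frac{\lambda(v_{>k(j)})}{M_j}\quad(1\le j<J).
$$

The Cauchy–Schwarz inequality gives

$$
|\lambda(v_i)|\le\sqrt2L_i\|v_i\|,\qquad |\lambda(v_i)|\le\sqrt2M_{i-1}\|Dv_i\|.
$$

By construction, $L_i\le2^{i-j+1}L_{j-1}$ for $i\le k(j)$, and $M_{i-1}\le2^{j-i+1}M_j$ for $i>k(j)$. Hence

$$
|\xi_j|\le\sqrt2\sum_{i\le j}2^{i-j+1}\|v_i\|,\qquad
|\eta_j|\le\sqrt2\sum_{i\ge j}2^{j-i+1}\|Dv_i\|.
$$

Each convolution kernel has sum $4\sqrt2$, so Young's inequality yields

$$
\sum_j\xi_j^2\preceq32Q,\qquad\sum_j\eta_j^2\preceq32P.
\tag{4}
$$

Put $G_j=G(v_{\le j})-G(v_{<j})$. Then $G=\sum_jG_j$, and

$$
\lambda G=\sum_{j\ge2}\xi_j\,L_{j-1}G_j+\sum_{j<J}\eta_j\,M_jG_j.
\tag{5}
$$

*Step 3: The first sum.* Let $j\ge2$. For $v_j\neq0$, apply (3) with $t=\|Dv_j\|/\|v_j\|>t_{j-1}$. This gives $L_{j-1}G(v_j)\le4\|v_j\|\|Dv_j\|$. By Lemma 1,

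$$
L_{j-1}^2G(v_j)^2\preceq16\,Q\,\|Dv_j\|^2.
$$

Applying (3) with $t=t_{j-1}$ gives

$$
G(v_j)\preceq\frac{4\|Dv_j\|^2}{M_{j-1}t_{j-1}^2},\qquad G(v_{<j})\preceq\frac{4Q}{M_{j-1}}.
$$

By (R1) and (R2), it follows that

$$
L_{j-1}^2G(v_j,v_{<j})^2\preceq16\,Q\,\|Dv_j\|^2.
$$

Now $G_j=G(v_j)+2G(v_j,v_{<j})$, and $(A+2B)^2\preceq3A^2+6B^2$. Thus $L_{j-1}^2G_j^2\preceq144\,Q\|Dv_j\|^2$. Together with (4), this gives

$$
2\sum_{j\ge2}\xi_jL_{j-1}G_j\preceq\sum_{j\ge2}\Big(2\xi_j^2+\tfrac12L_{j-1}^2G_j^2\Big)\preceq64Q+72QP.
\tag{6}
$$

*Step 4: The second sum.* Let $j<J$. By (3) with $t=t_j$, the restriction of $M_jG$ to the first $j$ groups of coordinates has norm at most $4$. Since $G_j=G(v_j,v_{\le j}+v_{<j})$, we can write $M_jG_j=v_j^TY_jv$ with $\|Y_j\|\le8$. By (R1) and (4),

$$
2\sum_{j<J}\eta_jM_jG_j\preceq\sum_{j<J}\Big(48\|v_j\|^2+\tfrac1{48}\eta_j^2\|Y_jv\|^2\Big)\preceq48Q+48QP.
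\tag{7}
$$

Substituting (6) and (7) into (5) gives $2\lambda G\preceq120\,Q(1+P)$. $\square$

### 2.2. Proof Based on an Affine Lagrange Multiplier

The next lemma allows us to perturb the data.

**Lemma 3.** *Let $f_k\to f$, $h_k\to h$ and $p_k\to p$ be convergent sequences of polynomials of degree at most two. If $(h,p)$ satisfies Assumption 2 and $f_k\in\mathcal C(h_k,p_k)$, then $f\in\mathcal C(h,p)$.*

**Proof.** For large $k$, the functions $-h_k$ and $1-p_k$ are bounded below by a positive constant on a fixed ball around $\hat x$. All four terms of (1) are nonnegative there, and their sum $f_k$ is bounded. The multipliers are therefore bounded on this ball, and so are their coefficients. Pass to a convergent subsequence and use that SOS cones of fixed degree are closed. $\square$

**Proof of Theorem 1.** Let $f\ge0$ on $F_{1000}$, and put $r=999$. For small $\epsilon>0$, replace $f,h,p$ by $f+\epsilon$, $h+\epsilon\|x\|^2$ and $p+\epsilon\|x-c\|^2$. This shrinks $F_{1000}$ and preserves both assumptions. By Lemma 3, we may thus assume that $\nabla^2h$ and $P$ are positive definite and that $f>0$ on $F_{1000}$.

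*Step 1: A zero inside the trust region.* The maximum of $(1-p)/f$ on $F_{1000}$ is positive by Assumption 2. Denote it by $1/\mu$, and let $x_*$ attain it. Then $p(x_*)<1$, and

$$
f_1:=f-\mu(1-p)
$$

is nonnegative on $F_{1000}$ and vanishes at $x_*$. It suffices to prove that $f_1\in\mathcal C(h,p)$.

Write $v=x-x_*$. By the triangle inequality,

$$
f_1(x)\ge0\qquad\text{whenever }h(x)\le0\text{ and }P(v)\le r^2.
\tag{8}
$$

In particular, $x_*$ is a local minimizer of $f_1$ on $\{h\le0\}$. The KKT conditions give $\nu\ge0$ with $\nu h(x_*)=0$ such that

$$
f_1+\nu h=q(v)
$$

is a quadratic form in $v$. If $q\succeq0$, we are done. This always happens when $h(x_*)<0$.

Assume therefore that $q$ has a negative eigenvalue and that $h(x_*)=0$. Then

$$
h=G(v)-g(v),
$$

where $G$ is positive definite and $g$ is linear. Assumption 2 shows that $g\ne0$. Adding $\epsilon P(v)$ to $f_1$ and using Lemma 3 again, we may also assume that $q$ is nonsingular.

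*Step 2: The negative cone.* Suppose that $q(v)<0$ and $g(v)\ne0$, and let $t=g(v)/G(v)$. At $x_*+tv$ we have $h=0$ and $f_1=t^2q(v)<0$. By (8), $t^2P(v)>r^2$. Since $q$ is nonsingular, such vectors $v$ are dense in $\{q\le0\}$. Hence

$$
r\,G(v)\le|g(v)|\sqrt{P(v)}\qquad\text{whenever }q(v)\le0.
\tag{9}
$$

It follows that $q$ is positive definite on $\ker g$, so $q$ has exactly one negative eigenvalue.

Diagonalize $q$ and $P$ simultaneously. In suitable coordinates $v=(a,e)\in\mathbb R\times\mathbb R^{n-1}$,

$$
q=\|e\|^2-a^2,\qquad P=p_0a^2+P'(e),
$$

with $p_0>0$ and $P'$ positive definite. Change the sign of $a$ if necessary, and rescale $h$ by a positive factor and $\nu$ by its inverse. We then have $g=a+w^Te$, and (9) is unchanged. Positivity of $q$ on $\ker g$ means that $\|w\|<1$.

*Step 3: The multiplier.* Define the positive definite form

$$
Q:=q+2ag=a^2+\|e\|^2+2a\,w^Te=g^2+\|e\|^2-(w^Te)^2.
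$$

Since $g=G-h$,

$$
f_1=(Q-2aG)+(\nu-2a)(-h).
\tag{10}
$$

We claim that

$$
|a|\,G(v)\le\frac2r\,Q(v)\sqrt{P(v)}\qquad\text{for all }v.
\tag{11}
$$

If $|a|\ge2\|e\|$, then $q(v)\le0$ and $|a|\le2|g|$. Thus (11) follows from (9) and $g^2\le Q$.

If $|a|<2\|e\|$, put

$$
n_\pm=(1,\pm e/\|e\|),\qquad\alpha_\pm=(a\pm\|e\|)/2.
$$

Then $v=\alpha_+n_++\alpha_-n_-$, $q(n_\pm)=0$, $g(n_\pm)>0$ and $P(n_+)=P(n_-)$. Direct expansion gives

$$
2\alpha_+^2g(n_+)+2\alpha_-^2g(n_-)=Q(v).
$$

Using $G\succeq0$ and (9), we obtain

$$
G(v)\le2\alpha_+^2G(n_+)+2\alpha_-^2G(n_-)\le\frac1rQ(v)\sqrt{P(n_+)}.
$$

Finally, $a^2P(n_+)\le p_0a^2+4P'(e)\le4P(v)$. This proves (11).

*Step 4: The certificate.* Put $\chi=1-P(v)/4$. By (11), Lemma 2 applies to the forms $Q$, $P/4$, $G$ and $\lambda=ra/4$. It gives

$$
2aG\preceq\frac{480}{r}\,Q\Big(1+\frac P4\Big)\preceq\frac12\,Q\Big(1+\frac P4\Big).
$$

Therefore

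$$
Q-2aG\succeq\tfrac12Q\chi.
\tag{12}
$$

To treat the multiplier, take $v=(t,0)$ with $t=r/\sqrt{p_0}$. Then $P(v)=r^2$, and (9) gives $G(v)\le t=g(v)$. So (8) applies, and

$$
0\le f_1=-t^2+\nu\big(t-G(v)\big)\le-t^2+\nu t.
$$

Hence $\nu\ge r/\sqrt{p_0}$, which implies $4a^2\preceq4\nu^2P/r^2\preceq\nu^2P/4$. It follows that

$$
\nu-2a=\frac{(\nu-2a)^2+\nu^2-4a^2}{2\nu}\succeq\frac\nu2\chi.
\tag{13}
$$

The parallelogram law gives

$$
\chi=\tfrac12\big(1-p(x)\big)+\tfrac12\big(1-p(x_*)\big)+\tfrac14P(x+x_*-2c)\succeq\tfrac12(1-p).
\tag{14}
$$

Combining (10) and (12)–(14), we obtain

$$
f_1=\sigma_0-\sigma_1h+\tfrac14Q(1-p)-\tfrac\nu4h(1-p),
$$

where $\sigma_0$ and $\sigma_1$ are SOS of degrees at most four and two. This has the form (1). $\square$

## 3. Hidden Convexity of CDT and Size of the Relaxation

Consider linear functionals $\Lambda$ on the polynomials of degree at most four, applied entrywise to vectors and matrices. Let $[x]_k$ be the vector of monomials of degree at most $k$. The relaxation is

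$$
\mathrm{(SDP)}\qquad
\begin{aligned}
\inf\quad&\Lambda(f)\\
\text{s.t.}\quad&\Lambda(1)=1,\qquad\Lambda\big([x]_2[x]_2^T\big)\succeq0,\\
&\Lambda\big(-h\,[x]_1[x]_1^T\big)\succeq0,\qquad\Lambda\big((1-p)[x]_1[x]_1^T\big)\succeq0,\\
&\Lambda\big(-h(1-p)\big)\ge0.
\end{aligned}
$$

It has one block of order $\binom{n+2}{2}$, two blocks of order $n+1$ and one scalar inequality. The relaxations of [12,13] also use a block of order $O(n^2)$. Let $\mathcal S$ be the set of pairs $(\Lambda(x),\Lambda(xx^T))$ with $\Lambda$ feasible. This set does not depend on $f$.

**Theorem 2.** *Under Assumptions 1 and 2, $\mathcal H_1\subseteq\mathcal S\subseteq\mathcal H_{1000}$. Hence, for every quadratic objective,*

$$
\mathrm{val}(1000)\le\mathrm{val}(\mathrm{SDP})\le\mathrm{val}(1).
$$

**Proof.** Evaluation at a point of $F_1$ is feasible for (SDP), and $\mathcal S$ is convex. This gives the first inclusion.

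Suppose that a feasible $\Lambda$ gives a point outside the compact convex set $\mathcal H_{1000}$. A separating hyperplane yields a polynomial $f$ of degree at most two with $f\ge0$ on $F_{1000}$ and $\Lambda(f)<0$. By Theorem 1, $f$ has the form (1). The constraints of (SDP) make $\Lambda$ nonnegative on each term of (1), a contradiction. The bounds on the values follow from the two inclusions. $\square$

Assumption 1 allows the enlarged constraint to be a cylinder. When its rank is fixed, the factor can be brought close to one at polynomial cost.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $P$ have rank $k\ge1$, and let $\delta>0$. There is a set between $\mathcal H_1$ and $\mathcal H_{1+\delta}$ with a semidefinite description built from at most $(1+2000/\delta)^k$ systems of the form (SDP).*

**Proof.** Write $P=B^TB$ with $B\in\mathbb R^{k\times n}$, and put $\rho=\delta/1000$. Choose a maximal set $\{y_i\}$ in the unit ball of $\mathbb R^k$ with pairwise distances at least $\rho$. It has at most $(1+2/\rho)^k$ points. Since $B$ is onto,

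$$
p_i(x)=\|B(x-c)-y_i\|^2/\rho^2
$$

defines a trust region, and $(h,p_i)$ satisfies Assumption 1. Keep the indices for which Assumption 2 also holds, and let $\mathcal S_i$ be the corresponding relaxations.

Every $x\in F_1$ has $p_i(x)<1$ for some $i$. Moving $x$ slightly towards $\hat x$ shows that this index is kept. Conversely, $p_i\le1000^2$ implies $p\le(1+\delta)^2$. By Theorem 2, the convex hull of the sets $\mathcal S_i$ lies between $\mathcal H_1$ and $\mathcal H_{1+\delta}$. These sets are bounded, so their convex hull is described by one homogenized copy of each system [26]. $\square$

**Remark 1.** Suppose that $f_y$ depends affinely on a decision vector $y$. Then $f_y\in\mathcal C(h,p)$ is a semidefinite constraint on $y$. It implies the robust constraint $f_y\ge0$ on $F_1$, and it is implied by $f_y\ge0$ on $F_{1000}$.

**Remark 2.** Adding $\Lambda(h)=0$ to (SDP) gives the same inclusions for the equality constraint $h=0$, such as a sphere. Indeed, a distribution on $F_{1000}$ under which $h$ has mean zero is supported on $\{h=0\}$.

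**Remark 3.** The results apply on $\mathbb C^n=\mathbb R^{2n}$. The objective may then contain a term $\operatorname{Re}(x^TBx)$. Second-order models in complex variables generally contain such a term, and the Hermitian theory of [7,8] does not cover it.

## 4. Examples and Comparison with Other Relaxations

We first compare (SDP) with the Lorentz-separable relaxation of [13]. A pair $(x,X)$ belongs to that relaxation if it satisfies the Shor constraints and there are jointly distributed random vectors $u,y$ with

$$
p(u)\le1,\qquad h(y)\le0,\qquad\mathbb Eu=\mathbb Ey=x,\qquad\mathbb E\,uy^T=X.
\tag{15}
$$

Condition (15) implies the Kronecker and SOC-RLT constraints [12,13]. The next result therefore applies to all of these relaxations.

**Proposition 1.** *For every $R\ge1$, there are data in $\mathbb R^2$ satisfying Assumptions 1 and 2 for which the Lorentz-separable relaxation is not contained in $\mathcal H_R$.*

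**Proof.** Take $p=\|x\|^2$ and $h=\|x\|^2-8R^2x_2$. The circle $h=0$ has two near points of norm $1/2$. It also has two far points of norm $2R$, whose second coordinate is $1/2$.

Let $y$ be distributed on these four points, symmetrically under $y_1\mapsto-y_1$. Choose the weights so that the near and far points contribute equally to $\mathbb Ey_1^2$. Put $(x,X)=(\mathbb Ey,\mathbb Eyy^T)$. The Shor constraints hold because $\mathbb Eh(y)=0$ and $\mathbb E\|y\|^2\le\frac12+\frac14$.

Let $u=(2y_1,y_2)$ at the near points and $u=(0,y_2)$ at the far points. Then $\|u\|\le1$ and $\mathbb Eu_1y_1=\mathbb Ey_1^2$. The other identities in (15) follow from $u_2=y_2$ and symmetry.

At the near points $\|y\|^2\le2y_1^2$. The far points therefore contribute at least one third of $\mathbb E\|y\|^2$, and

$$
\mathbb E\|y\|^4\ge\tfrac43R^2\,\mathbb E\|y\|^2>0.
\tag{16}
$$

A distribution on $F_R$ with moments $(x,X)$ would be supported on $h=0$. There $\|y\|^4=64R^4y_2^2$, so it would also satisfy (16). This contradicts $\|y\|\le R$. $\square$

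The lifted relaxation of [6] is exact on this example, since both constraints are balls. We make no claim about its variant for general ellipsoids.

Next, we show that the hypotheses of Theorem 1 cannot simply be dropped. By a *certificate* we now mean any sum of SOS polynomials multiplied by products of the functions $-h_i$ and $1-p$, with no bound on the degree.

**Proposition 2.** *Let $R\ge1$. In each of the following settings, there are strictly feasible constraints and a quadratic function that is nonnegative on the feasible set of radius $R$, but has no certificate for radius $1$:*

1. *one nonconvex quadratic constraint and a spherical trust region in $\mathbb R^2$;*
2. *two strictly convex Hermitian constraints and a spherical trust region in $\mathbb C^2$, with a Hermitian objective.*

**Proof.** Suppose that $f$ has a certificate, and that $f$ and all $h_i$ vanish along an arc on which $p<1$. The terms without a factor $h_i$ are nonnegative near the arc and vanish on it, so their gradients vanish there. The same is true of the gradients of terms with two factors $h_i$. Hence there are real polynomials $\tau_i$ with

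$$
\nabla f=-\sum_i\tau_i\nabla h_i\qquad\text{along the arc.}
\tag{17}
$$

For the first setting, take $h=-x_2(1+x_1)$, $p=4R^2\|x\|^2$ and $f=x_2$. Small positive multiples of $(0,1)$ are strictly feasible. At radius $R$ we have $1+x_1>0$, so $f\ge0$ on the feasible set. Along $x_2=0$ near the origin, (17) gives

$$
1=\tau(x_1,0)(1+x_1).
$$

This polynomial identity fails at $x_1=-1$.

For the second setting, use variables $(z,u)\in\mathbb C^2$, put $\omega=(1+\bar z)u$, and take

$$
\begin{aligned}
h_\pm&=|z|^2+|u|^2-1\pm\operatorname{Re}\omega,\\
p&=R^2\big(|z-1|^2+|u|^2\big),\\
f&=2(1-|z|^2)+\operatorname{Re}\big(i(1-\bar z)u\big).
\end{aligned}
$$

The quadratic parts are Hermitian, and those of $h_\pm$ are positive definite. The point $(1-\epsilon,0)$ is strictly feasible for small $\epsilon>0$.

On the feasible set of radius $R$,

$$
|\operatorname{Re}\omega|\le1-|z|^2,\qquad|u|\le1,\qquad|1-z|\le1\le|1+z|.
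$$

The number $\phi=i(1-\bar z)/(1+\bar z)$ satisfies $|\phi|\le1$ and $\operatorname{Im}\phi=(1-|z|^2)/|1+z|^2$. Therefore

$$
|\operatorname{Re}(\phi\omega)|\le|\operatorname{Re}\omega|+|\operatorname{Im}\phi|\,|\omega|\le2(1-|z|^2),
$$

which shows that $f\ge0$ there.

The functions $f$ and $h_\pm$ vanish on the circle $u=0$, $|z|=1$, and $p<1$ on an arc around $z=1$. The $u$-component of (17) reads

$$
i(1-\bar z)=(\tau_--\tau_+)(1+\bar z).
$$

Both sides are trigonometric polynomials, so the identity extends to the whole circle. At $z=-1$ it gives $2i=0$, a contradiction. $\square$

The second setting contrasts with the global theory. The complex S-lemma handles one more constraint than the real one, but for these certificates the extra constraint is lost once a trust region is added.

## 5. Conclusions

For a convex quadratic constraint and an ellipsoidal trust region satisfying Assumptions 1 and 2, one explicit semidefinite program lies between the lifted convex hulls for the radii $1$ and $1000$. The aspect ratio that appears when an ellipsoid is replaced by a ball is thereby reduced to an absolute constant. The proof combines an affine Lagrange multiplier with a dimension-free SOS bound for the resulting cubic term.

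The result concerns convex formulations. It does not make (SDP) exact at the nominal radius, and it does not give a faster algorithm for a single instance. The constant proved here is also too large to predict practical performance.

Two questions remain. What is the best constant in degree four? For trust regions of arbitrary rank, can the factor be reduced to $1+\delta$ at a degree that depends only on $\delta$?
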